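# Large Learning Rates for Deep ReLU Networks: A Short Proof by Gate Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with any constant learning rate trains a sufficiently wide deep ReLU network on data that are separable by its tangent features. This was recently proved through a long chain of perturbation estimates. We give a short, self-contained proof. Switching any fixed set of ReLU gates leaves unchanged the distribution of the length of a vector propagated through the random network. One moment computation and one union bound therefore control all products of layer matrices that can occur near initialization, and the rest of the optimization proof is deterministic. We recover the trajectory, average loss, stable phase and transition time bounds with their original constants, while the sufficient width scales with the depth as $L^8$ instead of $L^{13}$. One further lemma gives the population risk bounds. They hold under the same width condition, contain no depth factor, and yield the rate $\widetilde{\mathcal O}(1/(\gamma^2n))$ for margin $\gamma$ at a width polylogarithmic in the sample size $n$.

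## 1 Introduction

On separable data, gradient descent (GD) for the logistic loss converges even when its learning rate is so large that the loss oscillates. A learning rate proportional to the training budget $T$ gives a final loss of order $T^{-2}$, up to logarithms. Wu et al. (2024) proved this for linear models and two-layer networks. Anonymous (2026) extended it to ReLU networks with $L$ hidden layers and added population risk bounds.

The linear argument is short. The deep case is long because one must show that the network is almost linear near initialization at a width polynomial in $L$. This requires bounds on products of weight matrices and gate matrices, where the gates depend on the weights and change during training. Multiplying the norms of the factors loses $e^{\Theta(L)}$. Anonymous (2026) avoids this loss by importing the perturbation theory of Li et al. (2026), which refines that of Allen-Zhu et al. (2019). We ask:

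> *Can the deep result be proved at full strength from textbook facts, without this perturbation theory?*

We show that it can. Our contributions are the following.

1. **A direct bound for products with changed gates.** A gate and its complement are both fair coins, independent of the size of the signal passing through them. Changed gates thus need no separate analysis (Lemmas 1 and 2). Near-linearity follows by a short deterministic argument (Lemma 3).
2. **The optimization theorem.** From these three lemmas we obtain all four conclusions of Theorem 1 of Anonymous (2026), under a weaker width condition (Theorem 1).
3. **The population risk theorem.** A bounded change in the prediction changes the logistic loss by a bounded factor. This reduces generalization to linear predictors, which we treat directly (Lemma 4). The result implies Theorem 2 of Anonymous (2026) and needs neither of the additional width conditions used there (Theorem 2).

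Table 1 compares the two analyses.

**Table 1: Comparison of the proofs and their conclusions.** Here $R$ is the trajectory radius and $d$ the input dimension. The last three rows omit logarithmic factors.

| | Anonymous (2026) | This paper |
|---|---|---|
| Lemmas for optimization | 10 proved, 4 imported | 3 proved |
| Further lemmas for population risk | 2 proved, 1 imported | 1 proved |
| Width for optimization | $L^{13}R^8$ | $L^8R^8$ |
| Width for the fast risk rate | $L^{13}\gamma^{-8}+L^{11}(d+n^3L^2)\gamma^{-2}$ | $L^8\gamma^{-8}$ |
| Fast risk rate | $1/(\gamma^2n)+L^2/(\gamma n)$ | $1/(\gamma^2n)$ |

## 2 Related Work

**Optimization and training dynamics.** Wu et al. (2024) introduced the idea of shifting the comparator along the separating direction to cancel the squared gradient. The transition time comes from the perceptron argument, used for wide networks by Ji & Telgarsky (2020). From Anonymous (2026) we take the absorption of the linearization error through $|\ell'|\le\ell$ and the recursion for the reciprocal loss. Appendix C.1 condenses these arguments and claims no new idea.

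**Deep networks near initialization.** Allen-Zhu et al. (2019) proved an $\mathcal O(\sqrt L)$ bound for products with the initial gates, and then treated changed gates as sparse perturbations. Zou et al. (2018), Chen et al. (2021) and Li et al. (2026) work with the same approach. We borrow two devices from this literature: writing differences of activations with difference quotients, and counting sign changes with a threshold. Buchanan et al. (2021) also bound products with modified activation patterns, using an expansion of the product. Counting activation patterns is used there and by Geuchen et al. (2023). Hanin & Nica (2020, Proposition 2) showed by sign symmetry that the initial gates can be replaced by independent coins. Our observation is that this symmetry survives any fixed set of switches, and so can replace the perturbation analysis.

**Generalization of gradient methods.** Li et al. (2026) and Anonymous (2026) combine the smooth loss bound of Srebro et al. (2010) with a covering of the sphere and a Rademacher estimate for the network class. Their fast rates require a width at least of order $n^3$. We use instead the multiplicative property of the logistic loss, as Ji et al. (2021) did for shallow networks. Up to logarithms, our Lemma 4 is a special case of the bound of Srebro et al. (2010). We prove it by the PAC-Bayes method with Gaussian perturbations (Langford & Shawe-Taylor, 2002; Catoni, 2007).

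## 3 Preliminaries and Problem Setting

**Notation.** Let $[q]=\{1,\dots,q\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For tuples of matrices, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product over all entries. The letters $c,C$ denote positive absolute constants that may vary between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

**Setup.** The model is that of Anonymous (2026). It has $L\ge2$ hidden layers of width $m$, with weights $W^1\in\mathbb R^{m\times d}$ and $W^2,\dots,W^L\in\mathbb R^{m\times m}$. With $\sigma(z)=\max\{z,0\}$ and a fixed vector $\mathbf a$,
$$
h^0=\mathbf x,\qquad h^l=\sqrt{2/m}\,\sigma(W^lh^{l-1}),\qquad f_W(\mathbf x)=\mathbf a^\top h^L .
$$
Gradients are computed by backpropagation with $\sigma'(z)=\mathbb I\{z\ge0\}$, also at points of nondifferentiability.

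The sample $S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ has $n\ge2$ points with labels $y_i\in\{\pm1\}$. For population risk statements it is drawn i.i.d. from a distribution $\mathcal D$. With $\ell(z)=\log(1+e^{-z})$, set
$$
\mathcal L_S(W)=\frac1n\sum_{i=1}^n\ell(y_if_W(\mathbf x_i)),\qquad \mathcal L(W)=\mathbb E_{(\mathbf x,y)\sim\mathcal D}\,\ell(yf_W(\mathbf x)).
$$

**Algorithm.** All hidden layers are updated by
$$
W(t+1)=W(t)-\eta\nabla\mathcal L_S(W(t)).\tag{1}
$$

## 4 Main Theoretical Results

### 4.1 Assumptions

We keep the three assumptions of Anonymous (2026).

**Assumption 1** (Symmetric initialization). The width is even. For $r\le m/2$, we have $a_{r+m/2}=-a_r\in\{\pm1\}$, and row $r+m/2$ of $W^L(0)$ is a copy of row $r$. Apart from these copies, the entries of $W(0)$ are independent standard Gaussians, independent of $S$.

**Assumption 2** (Input normalization). All inputs have unit norm.

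**Assumption 3** (NTK separability). Some $W_*$ with $\|W_*\|_F=1$ satisfies $y_i\langle W_*,\nabla f_{W(0)}(\mathbf x_i)\rangle\ge\gamma$ for all $i\in[n]$.

Assumption 3 is a property of the realized pair $(S,W(0))$. As in the original statements, each theorem provides an event of high probability on which this property implies the conclusions.

### 4.2 Optimization and Acceleration

Fix deterministic parameters $\gamma\in(0,1]$, $\eta>0$, $\delta\in(0,1)$ and an integer $T>1$. Put $K_1=\sqrt2+\gamma/2$, $K_2=\sqrt2+5\gamma/8$, and
$$
\theta_T=\frac{2\log(1+2\eta T)}{\gamma},\qquad \rho=\frac{\eta K_1^2}{\gamma},\qquad R_0=2(\theta_T+\rho)+1,\qquad R=\max\Big\{R_0,\frac{\sqrt2}{\gamma}\Big\},
$$
$$
b=\min\Big\{\frac1{4e^2\eta K_2^2},\frac{\log2}{n}\Big\},\qquad \tau=\Big\lceil\frac{4R}{\gamma\eta b}\Big\rceil,\qquad \mathcal B=\{W:\|W-W(0)\|_F\le R\}.
$$

**Theorem 1** (Optimization). *There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, and let*
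$$
m\ge C_0\big(L^8R^8\log^3m+L^2R^2\log m\,\log(n/\delta)\big).\tag{2}
$$
*For every fixed $S$, with probability at least $1-\delta$ over $W(0)$, Assumption 3 implies the following for GD (1).*

1. ***Trajectory control.*** *$\|W(t)-W(0)\|_F\le R_0$ for $0\le t\le T$.*
2. ***Average training loss.*** *For $t\in[T]$,*
$$
\frac1t\sum_{k=0}^{t-1}\mathcal L_S(W(k))\le\frac1{\eta T}+\frac{(\theta_T+\rho)^2}{\eta t}.\tag{3}
$$
3. ***Stable phase.*** *If $0\le s<T$ and $\mathcal L_S(W(s))\le b$, then the loss is nonincreasing from time $s$ to time $T$, and*
$$
\mathcal L_S(W(t))\le\frac{32}{\gamma^2\eta(t-s)},\qquad s<t\le T.\tag{4}
$$
4. ***Transition time.*** *If $\tau\le T$, then $\mathcal L_S(W(s))\le b$ for some $0\le s<\tau$.*

These are exactly the conclusions of Theorem 1 of Anonymous (2026). The width assumed there, $m\gtrsim L^{13}(\log m)^4\log(nL/\delta)R^8$, implies (2). The acceleration result carries over as well.

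**Corollary 1** (Acceleration). *Let $C_\tau=16e^2K_2^2/\gamma$ and $\eta=\gamma T/(8C_\tau K_1^2)$. Suppose $T\ge C\gamma^{-2}(n+\log(1/\gamma))$ for a sufficiently large $C$. Whenever the conclusions of Theorem 1 hold, $\tau\le T/2$ and $\mathcal L_S(W(T))\lesssim1/(\gamma^4T^2)$.*

### 4.3 Population Risk

**Theorem 2** (Population risk). *Let Assumptions 1 and 2 and condition (2) hold. With probability at least $1-\delta$ over $S$ and $W(0)$, every $W\in\mathcal B$ satisfies*
$$
\mathcal L(W)\lesssim\mathcal L_S(W)+\Gamma,\qquad \Gamma:=\frac{R^2\log n+R\log(2/\delta)}{n}.\tag{5}
$$
*On the same event, Assumption 3 implies the following.*

1. ***Average population risk.***
$$
\frac1T\sum_{t=0}^{T-1}\mathcal L(W(t))\lesssim\frac1{\eta T}+\frac{\eta+\eta^{-1}\log^2(1+\eta T)}{\gamma^2T}+\Gamma .
$$
2. ***Last iterate population risk.*** *If $\mathcal L_S(W(s))\le b$ for some $s<T$ with $T-s\asymp T$, then $\mathcal L(W(T))\lesssim1/(\gamma^2\eta T)+\Gamma$.*

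Theorem 2 of Anonymous (2026) has, in place of $\Gamma$, a quantity that is at least
$$
\frac{R^2\log^3n+(1+L^2\sqrt{\log m}\,R)\log(2/\delta)}{n}.
$$
It therefore follows from Theorem 2 above.

**Corollary 2** (Fast rates). *If $\eta\asymp1$ and $T\asymp n$, then both bounds of Theorem 2 are at most a constant times*
$$
\frac{\log^3n}{\gamma^2n}+\frac{\log n\,\log(2/\delta)}{\gamma n},
$$
*and (2) asks for a width of order $L^8/\gamma^8$, up to logarithmic factors.*

**Remark 1** (Polylogarithmic width). Li et al. (2026) ask whether their Rademacher estimate holds at polylogarithmic width. We do not prove that estimate. Corollary 2 gives, at such a width, the risk bound for which it was used.

### 4.4 Proof Technique

Fix an input. The gates of a nearby network are described by listing, for each layer, the positions where they differ from the initial gates. For any fixed list, a vector propagated through the modified gates has its squared length multiplied at each layer by an independent copy of one scalar variable. The law of that variable does not depend on the list.

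A moment computation then bounds the operator norm of the product by $\mathcal O(\sqrt L)$, except with probability $e^{-cm/L}$. There are at most $(m+1)^{\alpha mL}$ lists with at most $\alpha m$ changes per layer. When $\alpha L^2\log m$ is small, a union bound covers all of them.

Given this bound, an induction over layers shows that no network in $\mathcal B$ changes more than $\alpha m$ gates in any layer. The paired initialization cancels the signal sent backward by the top layer, apart from contributions of changed gates and changed weights. Hence the gradient is nearly constant on $\mathcal B$. Integrating it along segments gives the linearization bound.

For population risk we need no statement uniform over inputs. Each input fails to be linearized with exponentially small probability, so by Fubini's theorem the exceptional inputs contribute at most $1/n$ to the risk. On all other inputs, the losses of the network and of its linearization agree within a factor $e$.

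## 5 Conclusion and Future Directions

The large learning rate theory for deep ReLU networks follows from a symmetry of the gates, a union bound, and the arguments already known for linear models. The proof also lowers the sufficient width and removes the depth from the risk bound. We have treated only the logistic loss. Lemma 3 does not involve the loss, but the reduction in Theorem 2 uses $|\ell'|\le\ell$. We do not know the optimal powers of $L$ and $R$ in (2).

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## A Auxiliary Results

### A.1 Matrix Notation and Parameters

Let $c_0>0$ be a sufficiently small absolute constant and take $C_0=2c_0^{-5}$. The constants $c,C$ below do not depend on $c_0$. Define
$$
\alpha=\frac{c_0}{L^2R^2\log m},\qquad \omega=R\sqrt{\frac{2L}{m}},\qquad \varepsilon=\frac1{16R}.
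$$
Since $R\ge1$, condition (2) gives $\log m\ge1$ and
$$
\alpha L^2\log m\le c_0,\qquad \sqrt L\,\omega\le c_0\alpha^{3/2},\qquad \alpha m\ge\frac{L+\log m+\log(n/\delta)}{c_0}.\tag{6}
$$

Write $A^l=\sqrt{2/m}\,W^l(0)$ and $B^l=\sqrt{2/m}\,W^l=A^l+\Delta^l$. For $W\in\mathcal B$, the Cauchy–Schwarz inequality gives $\sum_l\|\Delta^l\|\le\omega$. For a given input, the preactivations and gates are
$$
u^l=B^lh^{l-1},\qquad \Sigma^l=\operatorname{diag}(\mathbb I\{u^l_r\ge0\})_{r\in[m]},\qquad\text{so that}\quad h^l=\Sigma^lu^l .
$$
A subscript $0$ denotes the value at $W(0)$. Paired neurons in the top layer have equal rows and opposite output weights, so
$$
(A^L)^\top\Sigma_0^L\mathbf a=0,\qquad f_{W(0)}=0.\tag{7}
$$
Finally, $\mathcal G^l$ denotes the set of diagonal matrices with entries in $[0,1]$ that differ from $\Sigma_0^l$ in at most $\alpha m$ positions.

### A.2 Standard Inequalities

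We use three textbook facts (Vershynin, 2018, Sections 2.3, 2.7, 2.8 and 7.3).

**(F1) Bernstein's inequality.** Let $X=\frac2m\sum_{r=1}^m\chi_rg_r^2$, where the $\chi_r$ are Bernoulli$(1/2)$, the $g_r$ are standard Gaussians, and all are independent. This is an average of i.i.d. subexponential variables of mean one. Hence, for an absolute constant $c_1\in(0,1]$,
$$
\mathbb Ee^{\lambda(X-1)}\le e^{C\lambda^2/m}\quad(|\lambda|\le c_1m),\qquad \mathbb P(|X-1|>t)\le2e^{-cmt^2}\quad(0\le t\le1).
$$

**(F2) Gaussian matrices.** A standard Gaussian matrix $G$ with at most $m$ rows and $m$ columns satisfies $\mathbb P(\|G\|>3\sqrt m)\le2e^{-cm}$ and $\mathbb E\|G\|^2\le Cm$.

**(F3) Chernoff's inequality.** A sum of independent Bernoulli variables whose mean is at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

For the loss, put $p(z)=-\ell'(z)=1/(1+e^z)$, a decreasing function. Then
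$$
p\le\min\{1,\ell\},\qquad \ell(z)\le2p(z)\ \ (z\ge0),\qquad \ell(z')\le e^{|z'-z|}\ell(z).\tag{8}
$$
The first two follow from $x/(1+x)\le\log(1+x)\le x$, and the third from $|(\log\ell)'|\le1$. For $|v|\le1$ we also have
$$
\ell(z+v)-\ell(z)=\log\big(1+p(z)(e^{-v}-1)\big)\le p(z)(v^2-v).\tag{9}
$$

## B Main Lemmas

### B.1 Initialization and Linearization Bounds

**Lemma 1** (Gate symmetry). *Let $A$ have $m$ rows and independent $\mathcal N(0,2/m)$ entries. Fix vectors $h\ne0$ and $v$, and a set $F\subseteq[m]$. Let $D$ be obtained from $\operatorname{diag}(\mathbb I\{(Ah)_r\ge0\})$ by switching the diagonal entries indexed by $F$ between $0$ and $1$. Then $\|DAv\|^2$ has the law of $\|v\|^2X$, whatever $F$ is.*

*Proof.* Negating row $r$ of $A$ preserves its law, preserves $(Av)_r^2$, and almost surely switches $D_{rr}$. Thus $D_{rr}$ is a fair coin independent of $(Av)_r^2$. The rows are independent, and $(Av)_r\sim\mathcal N(0,2\|v\|^2/m)$. ∎

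**Lemma 2** (Initialization). *Let $\Lambda=C\sqrt L$ for a suitable $C\ge1$, and let $\kappa=\alpha/(4\sqrt m)$. Under Assumption 1 and (2), each fixed unit input satisfies the following with probability at least $1-e^{-c\alpha m}$.*

*(a) $\|A^l\|\le6$ for $2\le l\le L$, and $\frac12\le\|h_0^l\|^2\le\frac32$ for $0\le l<L$.*

*(b) For each $l\in[L]$, at most $\alpha m/2$ coordinates of $u_0^l$ lie in $[-\kappa,\kappa]$.*

*(c) $\|D^lA^l\cdots D^{k+1}A^{k+1}\|\le\Lambda$ for all $1\le k\le l<L$ and all choices of $D^j\in\mathcal G^j$. For $k=l$ the product is the identity.*

*Proof.* (a) The first bound follows from (F2), since $\|A^L\|$ is $\sqrt2$ times the norm of its upper half. For $l<L$, apply Lemma 1 with $v=h=h_0^{l-1}$ and $F=\emptyset$. Given the lower layers, $\|h_0^l\|^2$ has the law of $\|h_0^{l-1}\|^2X$. By (F1), outside an event of probability $2Le^{-cm/L^2}$, each layer multiplies the squared norm by a factor within $1/(3L)$ of one. All squared norms then lie in $[2/3,e^{1/3}]$.

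(b) Condition on lower layers for which $\|h_0^{l-1}\|^2\ge1/2$. The coordinates of $u_0^l$ are centered Gaussians of variance at least $1/m$, so each lies in $[-\kappa,\kappa]$ with probability at most $\kappa\sqrt m=\alpha/4$. They are independent, except that for $l=L$ there are $m/2$ independent coordinates, each repeated twice. By (F3), the claim fails for this layer with probability at most $e^{-c\alpha m}$.

(c) Every member of $\mathcal G^j$ is a convex combination of members with entries in $\{0,1\}$, and the product is linear in each $D^j$. So we may assume that $D^j$ arises from $\Sigma_0^j$ by switching a set $F^j$ of size at most $\alpha m$. By (6), the number of choices of $k,l,F^{k+1},\dots,F^l$ is at most
$$
L^2(m+1)^{\alpha mL}\le L^2e^{2c_0m/L}.\tag{10}
$$
Fix one such deterministic choice and call the product $M$. If $h_0^{j-1}=0$, redefine $D^j=0$; this changes nothing on the event in (a).

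Let $q=\lfloor c_1m/L\rfloor$, so that $q\asymp m/L$ by (6). From (F1),
$$
\mathbb EX^q\le\mathbb Ee^{q(X-1)}\le e^{Cq^2/m}.
$$
Fix a vector $v$. Given $A^1,\dots,A^{j-1}$, both $h_0^{j-1}$ and $D^{j-1}A^{j-1}\cdots D^{k+1}A^{k+1}v$ are fixed, so Lemma 1 applies to layer $j$. Using it for $j=l,\dots,k+1$ gives
$$
\mathbb E\|Mv\|^{2q}\le e^{CLq^2/m}\|v\|^{2q}\le e^{Cq}\|v\|^{2q}.
$$
Now take an independent $g\sim\mathcal N(0,I_m)$. If $v_1$ is a top right singular vector of $M$, then $\|Mg\|\ge\|M\|\,|\langle v_1,g\rangle|$. Therefore
$$
(2q-1)!!\;\mathbb E\|M\|^{2q}\le\mathbb E\|Mg\|^{2q}\le e^{Cq}\,m(m+2)\cdots(m+2q-2)\le(3e^Cm)^q .
$$
Since $(2q-1)!!\ge q!\ge(q/e)^q$, this yields $\mathbb E\|M\|^{2q}\le(C'L)^q$ for an absolute constant $C'\ge1$. With $\Lambda^2=eC'L$, Markov's inequality gives $\mathbb P(\|M\|>\Lambda)\le e^{-q}$. For small $c_0$, the union bound over the choices counted in (10) is at most $L^2e^{-cm/L}$.

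As $\alpha\le L^{-2}$, the failure probabilities sum to at most $CL^2e^{-c\alpha m}$. The last inequality in (6) absorbs the prefactor. ∎

Call an input **regular** if it satisfies (a)–(c). This is a measurable condition on the pair $(\mathbf x,W(0))$. The next lemma is deterministic.

**Lemma 3** (Linearization). *Let $\mathbf x$ be regular and $\phi=\nabla f_{W(0)}(\mathbf x)$. Then $\|\phi\|_F\le\sqrt3$, and for all $W,W'\in\mathcal B$,*
$$
\|\nabla f_W(\mathbf x)-\phi\|_F\le\varepsilon,\qquad |f_{W'}(\mathbf x)-f_W(\mathbf x)-\langle\phi,W'-W\rangle|\le\varepsilon\|W'-W\|_F.\tag{11}
$$

*Proof.* Fix $W\in\mathcal B$. By (6) we have $\Lambda\omega\le1/8$. In particular, $\|B^l\|\le7$ for $l\ge2$.

*Products.* Given $D^j\in\mathcal G^j$ and $1\le k\le l<L$, let $M_{l,k}=D^lB^l\cdots D^{k+1}B^{k+1}$. Let $M^0_{l,k}$ be the same product with $A^j$ in place of $B^j$. Telescoping gives
$$
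M_{l,k}=M^0_{l,k}+\sum_{j=k+1}^lM^0_{l,j}D^j\Delta^jM_{j-1,k}.
$$
By (c), the number $N=\max_{k,l}\|M_{l,k}\|$ satisfies $N\le\Lambda+\Lambda\omega N$. Hence
$$
\|M_{l,k}\|\le2\Lambda.\tag{12}
$$

*Gates.* We show by induction that $\Sigma^l\in\mathcal G^l$ for all $l\in[L]$. Suppose this holds in all layers $j<l$. In these layers write $h^j-h_0^j=D^j(u^j-u_0^j)$ with $D^j$ diagonal. Where the old and new gates agree, its entry is their common value. Elsewhere it is a difference quotient of $\sigma$, which lies in $[0,1]$. Thus $D^j\in\mathcal G^j$. Unrolling the identity
$$
u^j-u_0^j=B^j(h^{j-1}-h_0^{j-1})+\Delta^jh_0^{j-1}
$$
and using (12) and (a), we get
$$
\|h^{l-1}-h_0^{l-1}\|=\Big\|\sum_{k=1}^{l-1}M_{l-1,k}D^k\Delta^kh_0^{k-1}\Big\|\le4\Lambda\omega.\tag{13}
$$
The same identity at $j=l$ gives $\|u^l-u_0^l\|\le30\Lambda\omega$. For $l=1$ its first term vanishes, so no bound on $\|B^1\|$ is needed.

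Gate $r$ can change only if $|u^l_{0,r}|\le\kappa$ or $|u^l_r-u^l_{0,r}|\ge\kappa$. By (b) and (6), the number of changed gates is at most
$$
\frac{\alpha m}2+\Big(\frac{30\Lambda\omega}{\kappa}\Big)^2\le\frac{\alpha m}2+\frac{CL\omega^2m}{\alpha^2}\le\Big(\frac12+Cc_0^2\Big)\alpha m\le\alpha m .
$$
This completes the induction. It also shows that (13) holds, and hence $\|h^{l-1}\|\le2$, for every $l\in[L]$.

*Gradients.* We may now take $D^j=\Sigma^j$ in (12). Backpropagation gives, for $l<L$,
$$
\nabla_{W^L}f_W=\sqrt{\tfrac2m}\,\Sigma^L\mathbf a\,(h^{L-1})^\top,\qquad
\nabla_{W^l}f_W=\sqrt{\tfrac2m}\,\Sigma^lM_{L-1,l}^\top(B^L)^\top\Sigma^L\mathbf a\,(h^{l-1})^\top .
$$
At $W(0)$ the lower blocks vanish by (7), so $\|\phi\|_F\le\sqrt2\,\|h_0^{L-1}\|\le\sqrt3$.

At $W$ we have $\|(\Sigma^L-\Sigma_0^L)\mathbf a\|\le\sqrt{\alpha m}$. With (13), this shows that the top block has moved by at most $C(\sqrt\alpha+\Lambda\omega)$. By (7) again,
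$$
\|(B^L)^\top\Sigma^L\mathbf a\|=\|(A^L)^\top(\Sigma^L-\Sigma_0^L)\mathbf a+(\Delta^L)^\top\Sigma^L\mathbf a\|\le(6\sqrt\alpha+\omega)\sqrt m .
$$
So each lower block has Frobenius norm at most $C\Lambda(\sqrt\alpha+\omega)$. Since $\omega\le\sqrt\alpha$, summing squares over the $L$ blocks gives
$$
\|\nabla f_W(\mathbf x)-\phi\|_F\le C\sqrt L\,\Lambda\sqrt\alpha\le C'\sqrt{c_0}/R\le\varepsilon .
$$

*Function values.* Let $W_t=W+t(W'-W)\in\mathcal B$ for $t\in[0,1]$. On an interval where the gates below layer $l$ are constant, each coordinate of $u^l$ is a polynomial in $t$. It either vanishes identically or has finitely many zeros. By induction on $l$, finitely many points cut $[0,1]$ into open intervals on which all gates are constant. On each of them, $\frac{d}{dt}f_{W_t}(\mathbf x)=\langle\nabla f_{W_t}(\mathbf x),W'-W\rangle$, because backpropagation differentiates the network with its gates frozen. Since $f_{W_t}(\mathbf x)$ is continuous in $t$, integrating the first bound in (11) gives the second. ∎

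### B.2 A Risk Bound for Linear Predictors

The following lemma is used only for Theorem 2.

**Lemma 4** (Linear predictors). *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. vectors in a Euclidean space with $\|\xi\|\le2$, and let $n\ge2$ and $R\ge1$. With probability at least $1-\delta$, every $w$ with $\|w\|\le R$ satisfies*
$$
\mathbb E\,\ell(\langle w,\xi\rangle)\lesssim\frac1n\sum_{i=1}^n\ell(\langle w,\xi_i\rangle)+\frac{R^2\log n+R\log(1/\delta)}{n}.
$$

*Proof.* The left side is at most $1+2R$, so we may assume $R\le n$. Let $J=\lceil2R\rceil$. For $k\in[J]$, take $G_k\sim\mathcal N(0,\frac k4I)$ and define
$$
\psi_k(w,\xi)=\mathbb E_{G_k}\,p(\langle w+G_k,\xi\rangle+k).
$$
We first show that these smoothed, bounded functions sum to the loss, up to constants. Put $z=\langle w,\xi\rangle\ge-J$. The variable $\langle G_k,\xi\rangle$ is a centered Gaussian of variance at most $k$. Since $p$ is decreasing and $p(v)\le\min\{1,e^{-v}\}\le2p(v)$,
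$$
\tfrac12p(z+k)\le\psi_k(w,\xi)\le\min\{1,e^{-z-k/2}\}\le2p(z+k/2).
$$
Comparing sums with the integral $\ell(z)=\int_z^\infty p$, and using (8), gives
$$
\sum_{k\ge1}p(z+k/2)\le2\ell(z),\qquad \frac{\ell(z)}e\le\ell(z+1)\le\sum_{k=1}^{J-1}p(z+k)+\ell(z+J)\le2\sum_{k=1}^Jp(z+k).
$$
Hence
$$
\frac{\ell(z)}{4e}\le\sum_{k=1}^J\psi_k(w,\xi)\le4\ell(z).\tag{14}
$$

Next let
$$
H_k(v)=\frac n2\,\mathbb E_\xi\, p(\langle v,\xi\rangle+k)-\sum_{i=1}^np(\langle v,\xi_i\rangle+k).
$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the expectation of $e^{H_k(v)}$ over the sample is at most one for each $v$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ we have $\mathbb E_{G_k}e^{H_k(G_k)}\le J/\delta$ for all $k\in[J]$. Shifting the Gaussian density and applying Jensen's inequality, we get for every $w$
$$
\log\frac J\delta\ge\log\mathbb E_{G_k}\exp\Big(H_k(w+G_k)-\frac{4\langle w,G_k\rangle+2\|w\|^2}{k}\Big)\ge\mathbb E_{G_k}H_k(w+G_k)-\frac{2\|w\|^2}k .
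$$
Sum over $k$ and apply (14):
$$
\frac n{8e}\,\mathbb E\,\ell(\langle w,\xi\rangle)\le4\sum_{i=1}^n\ell(\langle w,\xi_i\rangle)+2R^2(1+\log J)+J\log\frac J\delta .
$$
The claim follows because $J\le3R\le3n$. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 1

By Lemma 2 and (6), all training inputs are regular with probability at least $1-ne^{-c\alpha m}\ge1-\delta/3$. Suppose this event and Assumption 3 hold.

Put $z_i(W)=y_if_W(\mathbf x_i)$ and $\phi_i=\nabla z_i(W(0))$. Since $\varepsilon\le\gamma/16$, Lemma 3 shows that on $\mathcal B$ each $z_i$ is $2$-Lipschitz, $\|\nabla z_i\|_F\le2$ and $\langle\nabla z_i,W_*\rangle\ge\gamma/2$. At a point $W\in\mathcal B$, abbreviate
$$
p_i=p(z_i),\qquad P=\frac1n\sum_ip_i,\qquad V=\nabla\mathcal L_S(W)=-\frac1n\sum_ip_i\nabla z_i,\qquad W^+=W-\eta V .
$$
Then
$$
\frac\gamma2P\le-\langle V,W_*\rangle\le\|V\|_F\le2P,\qquad P\le\min\{1,\mathcal L_S(W)\}.\tag{15}
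$$

**Claims 1 and 2.** Let $\beta=\theta_T+\rho\le R$ and $U=W(0)+\beta W_*$. Using (11), $z_i(W(0))=0$ and $\gamma\rho\ge2\eta$, we have for $W\in\mathcal B$
$$
\langle\nabla z_i,U-W\rangle\ge\langle\phi_i,U-W\rangle-2\varepsilon R\ge\gamma\beta-z_i-3\varepsilon R\ge\gamma\theta_T+2\eta-z_i-\tfrac12 .
$$
The term $2\eta$ cancels the squared gradient, since $\|V\|_F^2\le4P$ by (15). Convexity gives $p_i(z_i-\gamma\theta_T)\le\ell(\gamma\theta_T)-\ell(z_i)$, and $p_i\le\ell(z_i)$. Therefore
$$
\begin{aligned}
\|W^+-U\|_F^2-\|W-U\|_F^2&=2\eta\langle V,U-W\rangle+\eta^2\|V\|_F^2\\
&\le\frac{2\eta}n\sum_ip_i\big(z_i-\gamma\theta_T+\tfrac12\big)\\
&\le2\eta\,\ell(\gamma\theta_T)-\eta\mathcal L_S(W).
\end{aligned}
$$
Moreover $2\eta\,\ell(\gamma\theta_T)\le2\eta e^{-\gamma\theta_T}\le1/T$. If $t\le T$ and $W(0),\dots,W(t-1)\in\mathcal B$, summing yields
$$
\|W(t)-U\|_F^2+\eta\sum_{k<t}\mathcal L_S(W(k))\le\beta^2+\frac tT .
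$$
Thus $\|W(t)-W(0)\|_F\le2\beta+1=R_0$, and claim 1 follows by induction. Dividing the same inequality by $\eta t$ gives (3).

**Claim 3.** Let $W=W(t)$ with $t<T$ and $\mathcal L_S(W)\le b$. Both $W$ and $W^+$ lie in $\mathcal B$, and $\eta P\le\eta b\le1/16$. By the Lipschitz bound and (11), the increments $v_i=z_i(W^+)-z_i(W)$ satisfy
$$
|v_i|\le2\eta\|V\|_F\le4\eta P\le1,\qquad |v_i+\eta\langle\nabla z_i,V\rangle|\le2\varepsilon\eta\|V\|_F .
$$
Averaging (9) over $i$ gives
$$
\mathcal L_S(W^+)-\mathcal L_S(W)\le-\eta\|V\|_F^2+2\varepsilon\eta P\|V\|_F+4\eta^2P\|V\|_F^2\le-\frac\eta2\|V\|_F^2 .
$$
The last step uses $2\varepsilon P\le\gamma P/8\le\|V\|_F/4$ and $4\eta P\le1/4$.

The bound $\mathcal L_S(W)\le(\log2)/n$ forces every $z_i\ge0$. By (8) and (15), $\|V\|_F\ge\gamma\mathcal L_S(W)/4$. Hence
$$
\mathcal L_S(W^+)\le\mathcal L_S(W)-\frac{\eta\gamma^2}{32}\mathcal L_S(W)^2 .
$$
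So from time $s$ on, the loss decreases and stays at most $b$, and its reciprocal grows by at least $\eta\gamma^2/32$ per step. This proves (4).

**Claim 4.** Write $P_k$ for $P$ at $W(k)$. By (15) and claim 1,
$$
\frac{\eta\gamma}2\sum_{k<\tau}P_k\le\langle W(\tau)-W(0),W_*\rangle\le R .
$$
Since $\tau\ge4R/(\gamma\eta b)$, some $s<\tau$ has $P_s\le b/2$. At that time every $p_i\le nb/2<1/2$, so every $z_i>0$. Then (8) gives $\mathcal L_S(W(s))\le2P_s\le b$. ∎

### C.2 Proof of Corollary 1

Here $\eta\asymp\gamma^2T$, which is at least a large multiple of $n$. Thus $b=1/(4e^2\eta K_2^2)$ and $\tau\le C_\tau R+1$. We also have $R\le2\rho+C\gamma^{-1}\log T$ and $2\rho C_\tau=T/4$. Hence
$$
\tau\le\frac T4+\frac{C}{\gamma^2}\big(\log(\gamma^2T)+2\log(1/\gamma)\big)\le\frac T2
$$
when the constant in the budget condition is large enough. Claims 4 and 3 now give $\mathcal L_S(W(T))\le64/(\gamma^2\eta T)\lesssim1/(\gamma^4T^2)$. ∎

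### C.3 Proof of Theorem 2

**Inputs that are not regular.** Since $\ell(z)\le1+|z|$ and $\omega\le1$, every $W\in\mathcal B$ satisfies
$$
\ell(yf_W(\mathbf x))\le Z(\mathbf x):=1+\sqrt m\,(1+\|A^1\mathbf x\|)\prod_{l=2}^L(1+\|A^l\|).
$$
The layers are independent and $\mathbb E\|A^1\mathbf x\|^2=2$, so (F2) gives $\mathbb E_{W(0)}Z(\mathbf x)^2\le C^Lm$. By Cauchy–Schwarz, Lemma 2 and (6), for each fixed $\mathbf x$,
$$
\mathbb E_{W(0)}\big[Z(\mathbf x)\,\mathbb I\{\mathbf x\text{ not regular}\}\big]\le\big(C^Lm\,e^{-c\alpha m}\big)^{1/2}\le\frac{\delta}{3n}.
$$
Integrate over $\mathbf x$ and apply Markov's inequality. With probability at least $1-\delta/3$ over $W(0)$, such inputs contribute at most $1/n$ to $\mathcal L(W)$, simultaneously for all $W\in\mathcal B$.

**Regular inputs.** Condition on $W(0)$ and define
$$
\xi=y\,\nabla f_{W(0)}(\mathbf x)\,\mathbb I\{\mathbf x\text{ regular}\},\qquad w=W-W(0).
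$$
The sample gives i.i.d. copies $\xi_1,\dots,\xi_n$, and $\|\xi\|_F\le2$ by Lemma 3. For regular $\mathbf x$ and $W\in\mathcal B$, (7) and (11) give $|yf_W(\mathbf x)-\langle w,\xi\rangle|\le\varepsilon R\le1$. By (8), the losses $\ell(yf_W(\mathbf x))$ and $\ell(\langle w,\xi\rangle)$ are within a factor $e$ of each other.

**Conclusion.** Intersect three events: the event of the first paragraph, the event of Lemma 4 with failure probability $\delta/3$, and the event that all training inputs are regular. The intersection has probability at least $1-\delta$. On it, for all $W\in\mathcal B$,
$$
\mathcal L(W)\le e\,\mathbb E_\xi\,\ell(\langle w,\xi\rangle)+\frac1n\lesssim\frac1n\sum_{i=1}^n\ell(\langle w,\xi_i\rangle)+\Gamma\le e\,\mathcal L_S(W)+\Gamma .
$$
This is (5). Under Assumption 3, Appendix C.1 applies on this event, so $W(0),\dots,W(T)\in\mathcal B$. Averaging (5) and inserting (3) at $t=T$ proves the first claim. Applying (5) at $W(T)$ and inserting (4) proves the second. ∎

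### C.4 Proof of Corollary 2

For $\eta\asymp1$ and $T\asymp n$ we have $R\lesssim\gamma^{-1}\log n$. Substitute this into Theorem 2 and into (2). ∎
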